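\documentclass[onecolumn,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent{\it Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\bP}{{\mathbf P}}
\newcommand{\bE}{{\mathbf E}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\bb}{{\bar\beta}}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{Long-time behavior of the parallel-update exclusive queueing process\\
with stochastic hopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Arita and Schadschneider derived the long-time behavior of the mean length
$\langle L_t\rangle$ and the mean particle number $\langle N_t\rangle$ of the
parallel-update exclusive queueing process for hopping probability $p=1$.
We determine it rigorously for all $0<p<1$, all arrival probabilities
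$0<\alpha<1$ and all service probabilities $0<\beta\le1$, starting from the
empty queue. In the divergent phase we prove the conjectured growth velocity and
macroscopic density profile. On the critical line we obtain the scaling form of
the distribution of $L_t$ and the exact amplitudes of both means. The means grow
as $t^{1/2}$ for $\beta\le1-\sqrt{1-p}$, and as $t^{1/4}$ for larger $\beta$.
The exponent $1/4$ had been seen only in simulations. The proofs use comparisons
with exclusion processes of fixed length and a Burke-type property of the length.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

In classical queueing theory a waiting line is described by the number of its
customers. In a real line each customer also takes up space, and a gap opened at
the server needs time to travel to the back. The exclusive queueing process (EQP)
\cite{A09,YTJN} accounts for this by letting the customers advance as the particles
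of a totally asymmetric simple exclusion process (TASEP). Newcomers join directly
behind the last customer, so the length of the lattice is itself random.

For parallel update, Arita and Yanagisawa \cite{AY} constructed the stationary state
from the solution of the open TASEP by Evans, Rajewsky and Speer \cite{ERS}. They
located a critical line $\alpha=\alpha_c$, which has a curved part and a straight
part. Arita and Schadschneider \cite{AS11} then studied the dynamics. For
deterministic hopping, $p=1$, they proved that the mean length $\langle L_t\rangle$
and the mean particle number $\langle N_t\rangle$ converge below the line, grow as
$\sqrt t$ on it and grow linearly above it, with explicit constants. They later found
the full time-dependent state for $p=1$ \cite{AS11b}.

For $p<1$ the growth laws have, to our knowledge, remained conjectural. A formula for
the velocity of $L_t$ was proposed in \cite{AS12}, on the assumption that the density
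profile is a truncated rarefaction wave. The simulations of \cite{AS13} led to a
conjecture for the amplitude of the $\sqrt t$ law and for the profile on the curved
part of the critical line. On the straight part, which is absent for $p=1$, they
indicated growth as $t^{1/4}$. Explaining this exponent was posed there as an open
problem; see also the review \cite{AS15}.

In this paper we extend the asymptotic results of \cite{AS11} to all $0<p<1$, for
parallel update and an initially empty queue. This proves the predictions just listed,
with density profiles understood in integrated form. We also find the amplitudes and
the scaling laws on the straight part and at the point where the two parts meet, for
which \cite{AS13} gives no formulas. The critical scaling laws are those of a diffusion
in a logarithmic potential, that is, of a Bessel process. Such diffusions are well
understood \cite{KB,HMS}. The difficulty is that $L_t$ is not a Markov process, and we
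overcome it by using the monotonicity of the model.

Section~\ref{model} defines the model, recalls its stationary measure and states the
results. Section~\ref{comparison} compares the EQP with open chains of fixed length.
The convergent and divergent phases are treated in Sec.~\ref{phases} and the critical
line in Sec.~\ref{critical}. We conclude in Sec.~\ref{conclusion}. Two estimates are
proved in the appendices.

\section{Model and results}\label{model}

Throughout, $0<\alpha<1$, $0<\beta\le1$, $0<p<1$ and $q=1-p$. Sites are numbered
$1,2,\dots$ from right to left. A configuration is either the empty queue $\emptyset$
or a word $\tau=\tau_L\cdots\tau_1$ of zeros and ones with $\tau_L=1$. Its length is
$L$ and its particle number is $N=\sum_j\tau_j$; both vanish for $\emptyset$. In one
time step the following events take place simultaneously and independently. A particle
on a site $j\ge2$ moves to $j-1$ with probability $p$ if that site is empty. A particle
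on site 1 leaves with probability $\beta$. A new particle is put on site $L+1$ with
probability $\alpha$, where $L$ is the length before the step.

We write $\eta_t$ for the configuration at time $t$, $\PP_\tau$ for the law of the
process started from $\tau$, and $\langle\cdot\rangle$ for the average under
$\PP_\emptyset$. The letters $C,c$ denote positive constants that may depend on
$\alpha,\beta,p$ and may change from line to line. Set
\begin{equation}\label{param}
\beta_c=1-\sqrt q,\quad \bb=\min(\beta,\beta_c),\quad
\rho=\frac{p-\bb}{p-\bb^2},\quad \alpha_c=\bb\rho,\quad
\kappa=\frac{\alpha_c(1-\alpha_c)}{\rho}.
\end{equation}
For $\beta\ge\beta_c$ this gives $\rho=1/2$ and $\kappa=p/2$. The current of the
parallel TASEP at density $r$ is the concave function
\begin{equation}
J(r)=\tfrac12\big(1-\sqrt{1-4pr(1-r)}\big).
\end{equation}
As $\beta'$ decreases from $\bb$ to $0$, the density $r=(p-\beta')/(p-\beta'^2)$
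increases from $\rho\ge1/2$ to $1$, and $J(r)=\beta'r$. In particular
$J(\rho)=\alpha_c$.

We recall the stationary measure from Secs.~3, 4 and App.~B of \cite{AY}, with the
$2\times2$ block matrices used there multiplied out. Let $D,E,\langle W|,|V\rangle$
satisfy
\begin{equation}\label{algebra}
DE=q(D+E+p),\quad D|V\rangle=\frac{p(1-\beta)}{\beta}|V\rangle,\quad
\langle W|E=0,\quad \langle W|V\rangle=1 .
\end{equation}
Given a nonempty word $\tau$, write $D$ for each 1 and $E$ for each 0, and add $p$ to
every factor that belongs to an adjacent pair $01$ of the extended word $0\tau1$. Call
the resulting product $\Pi(\tau)$. Then
\begin{equation}\label{pi}
\pi(\emptyset)=1,\qquad \pi(\tau)=z^L\langle W|\Pi(\tau)|V\rangle,\qquad
z=\frac{\alpha}{p(1-\alpha)}
\end{equation}
is an invariant measure for every $\alpha$, whether or not its total mass is finite.
Writing $\pi(L=\ell)=c_\ell z^\ell$, one has
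\begin{equation}\label{Z}
Z(z)=\sum_{\ell\ge0}c_\ell z^\ell=\frac{\beta}{\beta-pY(z)},\qquad
Y(z)=\frac{1+pz-\sqrt{(1+pz)^2-4z}}2 .
\end{equation}
The radius of convergence is $z_c=\alpha_c/(p(1-\alpha_c))$.

\begin{theorem}\label{thm1}
Let the queue be empty at time $0$.

{\rm(a)} If $\alpha<\alpha_c$, then $\langle L_t\rangle$ and $\langle N_t\rangle$
converge to their finite stationary values.

{\rm(b)} If $\alpha>\alpha_c$, then $N_t/t\to\alpha-\alpha_c$ and $L_t/t\to V$, almost
surely and in the mean. Here
\begin{equation}\label{V}
V=\min_{\rho\le r\le1}\frac{\alpha-J(r)}r=
\begin{cases}
(\alpha-\alpha_c)/\rho & \text{for }\alpha\le\alpha_1,\\
p(2\alpha-1)+2\sqrt{pq\alpha(1-\alpha)} & \text{for }\alpha_1<\alpha\le p,\\
\alpha & \text{for }\alpha>p,
\end{cases}
\end{equation}
with $\alpha_1=(p-\bb)^2/(p-2p\bb+\bb^2)$. For $0<x<V$, the number of particles on the
sites $j\le xt$ is almost surely $(\psi(x)-\alpha_c)t+o(t)$, where
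\begin{equation}\label{psi}
\psi(x)=\max_{\rho\le r\le1}\,[J(r)+rx].
\end{equation}
\end{theorem}

The macroscopic density $\psi'(x)$ equals
$\max\{\rho,\frac12+\frac x2\sqrt{q/(p(p-x^2))}\}$ for $x<p$ and $1$ for $x\ge p$. Cut
off at $x=V$, it gives the five profiles predicted in \cite{AS12}. Part (a) is an easy
consequence of \cite{AY} and is included for completeness.

For the critical line, let
$Q_\lambda(u)=\Gamma(\lambda)^{-1}\int_u^\infty s^{\lambda-1}e^{-s}ds$, and let
$H_t(j)$ be the number of particles on the sites $j+1,j+2,\dots$ at time $t$. The sign
$\sim$ means that the ratio tends to 1.

\begin{theorem}\label{thm2}
Let $\alpha=\alpha_c$, let the queue be empty at time $0$, and fix $y>0$. The following
hold as $t\to\infty$.

{\rm(a)} If $\beta<\beta_c$, then
\begin{equation}
\PP_\emptyset(L_t>y\sqrt t)\to Q_{1/2}\Big(\frac{y^2}{4\beta(1-\alpha)}\Big),\qquad
\langle L_t\rangle\sim2\sqrt{\frac{\beta(1-\alpha)t}{\pi}} .
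\end{equation}

{\rm(b)} If $\beta=\beta_c$, then
\begin{equation}
\PP_\emptyset(L_t>y\sqrt t)\to Q_{1/4}\Big(\frac{y^2}{2p}\Big),\qquad
\langle L_t\rangle\sim\frac{\Gamma(3/4)}{\Gamma(1/4)}\sqrt{2pt}.
\end{equation}

{\rm(c)} If $\beta>\beta_c$, then, with
$\hat c=\beta_cq^{1/4}/(2\sqrt\pi(\beta-\beta_c))$,
\begin{equation}
t^{1/4}\,\PP_\emptyset(L_t>y\sqrt t)\to
\hat c\int_y^\infty Q_{5/4}\Big(\frac{x^2}{2p}\Big)\frac{dx}{x^{3/2}},\qquad
\langle L_t\rangle\sim\frac{2\beta_c\,(2pq\,t)^{1/4}}{(\beta-\beta_c)\Gamma(1/4)} .
\end{equation}
In all three cases, uniformly in $j\ge0$,
\begin{equation}\label{profile}
\langle H_t(j)\rangle=\rho\,\langle(L_t-j)_+\rangle+o(\langle L_t\rangle).
\end{equation}
In particular $\langle N_t\rangle\sim\rho\langle L_t\rangle$.
\end{theorem}

Since $Q_{1/2}(u^2)={\rm erfc}(u)$, case (a) and Eq.~\eqref{profile} give the
error-function profile of \cite{AS13} in integrated form. Setting $p=1$ in case (a) and
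in the first line of Eq.~\eqref{V} reproduces the constants of \cite{AS11}.

\section{Comparison with open chains}\label{comparison}

We construct all processes from independent Bernoulli variables. The variable $a_t$,
with mean $\alpha$, decides the arrival in step $t\to t+1$. The variable $\xi_t(j)$
permits a jump from site $j$; its mean is $\beta$ for $j=1$ and $p$ for $j\ge2$. Let
$A_t=\sum_{s<t}a_s$. The use of monotone height functions below is standard for
exclusion processes \cite{Rost,Sep}.

The dynamics reads
\begin{equation}
H_{t+1}(j)=\max\{H_t(j)-\xi_t(j+1),\,H_t(j+1),\,H_t(j-1)-1\}+a_t\one\{j\le L_t\},
\end{equation}
where the third entry is omitted for $j=0$. Write $\tau\le\tau'$ if $H(j)\le H'(j)$ for
all $j\ge0$. Since $L=\min\{j:H(j)=0\}$ is increasing for this order, the dynamics
preserves the order.

Define the height $h_t(j)=N_0+A_t-H_t(j)$. It counts the particles that have left or
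are on sites $\le j$, so $h_t(0)$ is the number of departures. For $j\le L_t$,
\begin{equation}\label{hrec}
h_{t+1}(j)=\min\{h_t(j)+\xi_t(j+1),\,h_t(j+1),\,h_t(j-1)+1\}.
\end{equation}
Let $\Phi_t$ be the map on functions on $\{0,\dots,\ell\}$ given by the right-hand side
of Eq.~\eqref{hrec}, where entries with arguments outside this set are omitted. The map
is monotone and commutes with the addition of constants, so it does not increase
distances in the maximum norm. The recursion $g_{t+1}=\Phi_tg_t$ describes the height
of the parallel TASEP on $\ell$ sites with entry probability $p$ and exit probability
$\beta$. We call this process the \emph{open chain} of length $\ell$. It is always
started in its unique stationary state, independently of everything else, with
$g_0(0)=0$. Its current is denoted by $J_\ell$.

Let $\bar h_t(j)=h_t(j)+(j-L_t)_+$ be the height obtained by filling all sites behind
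the queue. On $\{0,\dots,\ell\}$ we have
\begin{align}
h_{t+1}&\le\Phi_th_t &&\text{if } L_t\ge\ell,\label{sub}\\
\bar h_{t+1}&\ge\Phi_t\bar h_t &&\text{if } 1\le L_t\le\ell.\label{super}
\end{align}
Inequality \eqref{sub} follows from Eq.~\eqref{hrec}, and it also holds with the height
of a longer open chain in place of $h$. For $j<L_t$, inequality \eqref{super} follows
from Eq.~\eqref{hrec} as well. For $j\ge L_t$ we have
$\Phi_t\bar h_t(j)\le\bar h_t(j-1)+1=h_t(L_t)+j-L_t$. This is at most
$\bar h_{t+1}(j)$, because all sites beyond $L_t$ are occupied in the filled
configuration at time $t+1$. Consequently a bound $h\le g+{\rm const}$ persists while
$L\ge\ell$, and a bound $\bar h\ge g-{\rm const}$ persists while $1\le L\le\ell$.

Call a word of length $\ell$ \emph{flat} if
$|\sum_{i<k\le j}\tau_k-\rho(j-i)|\le\ell^{2/3}$ for all $0\le i\le j\le\ell$. Put
\begin{equation}
\delta=1\quad(\beta<\beta_c),\qquad \delta=\tfrac12\quad(\beta=\beta_c),\qquad
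\delta=-\tfrac12\quad(\beta>\beta_c).
\end{equation}
The following facts are derived from the matrix product formulas in App.~\ref{appA}.

\begin{lemma}\label{static}
Let $\pi$ be taken at $\alpha=\alpha_c$.

{\rm(i)} $\pi(L=\ell)=c_*\ell^{\delta-1}(1+O(1/\ell))$ for some $c_*>0$. For
$\beta>\beta_c$, $c_*/Z(z_c)=\hat c$.

{\rm(ii)} $\pi(L=\ell,\ \text{not flat})\le Ce^{-c\ell^{1/3}}$. The same bound holds for
the probability that the open chain of length $\ell$ is not flat.

{\rm(iii)} $\alpha_c\le J_\ell\le\alpha_c+C/\ell$.
\end{lemma}

\begin{lemma}\label{mart}
For the open chain of length $\ell$ there is a martingale $(M_t)_{t\le\ell^3}$,
independent of the arrivals, with $M_0=0$ and $|M_{t+1}-M_t|\le1$, such that with
probability at least $1-Ce^{-c\ell^{1/3}}$
\begin{equation}\label{gM}
|g_t(j)-\rho j-J_\ell t-M_t|\le C\ell^{2/3}\qquad
\text{for all } t\le\ell^3,\ j\le\ell .
\end{equation}
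\end{lemma}

\begin{pf}
Let $T=\ell^3$, and let $\cF_t$ be generated by $g_0$ and the $\xi_s$ with $s<t$. Set
$M_t=\EE[g_T(0)|\cF_t]-\EE[g_T(0)|\cF_0]$. Changing all the $\xi_t(j)$ for one $t$
changes $g_{t+1}$, and hence $g_T$, by at most 1. This bounds the increments.

Let $\varphi_s(\sigma)$ be the mean number of departures in $s$ steps from the word
$\sigma$. Its stationary average is $J_\ell s$. By the contraction property of
$\Phi_t$, its values differ by at most $\ell$, and by at most $2\ell^{2/3}$ between
flat words. Lemma~\ref{static}(ii) thus gives
$|\varphi_s(\sigma)-J_\ell s|\le C\ell^{2/3}$ for flat $\sigma$. If $\sigma_t$ is the
state of the open chain, then $\EE[g_T(0)|\cF_t]=g_t(0)+\varphi_{T-t}(\sigma_t)$. So
Eq.~\eqref{gM} holds whenever $\sigma_0,\dots,\sigma_T$ are all flat, and a union bound
finishes the proof.
\end{pf}

\section{Asymptotic behavior off the critical line}\label{phases}

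\subsection{Convergent phase}

For $\alpha<\alpha_c$ the measure $\pi$ is finite and $L$ has an exponential tail. The
state $\emptyset$ is aperiodic and accessible from every state, so the law of $\eta_t$
converges to $\pi/Z$. By monotonicity, $\langle L_t\rangle$ and $\langle N_t\rangle$
never exceed their stationary values. Fatou's lemma now gives Theorem~\ref{thm1}(a).

\subsection{Divergent phase}

Let $\alpha>\alpha_c$. Random limits in this subsection hold almost surely.

\emph{Step 1: transience.} Choose $\ell$ with $J_\ell<\alpha$. Since
$g_t(0)/t\to J_\ell$, the infimum of $A_t-g_t(0)$ is finite. We have
$h_0\le g_0+\ell$, so Eq.~\eqref{sub} gives
$L_t\ge N_t\ge N_0-\ell+A_t-g_t(0)$ up to the first time at which $L_t<\ell$. A queue
with large $N_0$ therefore has a positive probability of never becoming empty. Such
states are accessible from $\emptyset$. Hence the chain started from $\emptyset$ is
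transient, and $L_t\to\infty$.

For every $\ell$, Eq.~\eqref{sub} now applies from some time on. Using
$J_\ell\to\alpha_c$ we obtain
\begin{equation}\label{step1}
\limsup h_t(0)/t\le\alpha_c,\qquad \liminf L_t/t\ge\alpha-\alpha_c>0 .
\end{equation}

\emph{Step 2: lower bound on the height.} Fix $r\in[\rho,1)$ and the corresponding
$\beta'\in(0,\bb]$ from Sec.~\ref{model}. For each $t$ let $g$ be the open chain of
length $t$ with exit probability $\beta'$, driven by variables $\xi'_s(1)\le\xi_s(1)$.
Lowering these variables lowers $\Phi_s$, so Eq.~\eqref{super} remains valid. Apply
Lemmas~\ref{static} and \ref{mart} with $\beta'$ in place of $\beta$. With Azuma's
inequality and the Borel--Cantelli lemma they give $g_t(j)=rj+J(r)t+o(t)$, uniformly in
$j\le t$.

Let $u-1$ be the last time at which the queue is empty. Then $\eta_u=1$, so
$\bar h_u(j)\ge j\ge g_u(j)-u$. Moreover $1\le L_s\le t$ for $u\le s\le t$. Therefore
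\begin{equation}\label{step2}
h_t(j)\ge rj+J(r)t-o(t)\qquad\text{uniformly in } j\le L_t .
\end{equation}
Taking $j=0$ and $r=\rho$, and using Eq.~\eqref{step1}, we get
$N_t/t\to\alpha-\alpha_c$. Taking $j=L_t$, where $h_t(L_t)=A_t$, we get
$\limsup L_t/t\le V$, with $V$ defined as the minimum in Eq.~\eqref{V}.

\emph{Step 3: upper bound on the height.} Let $\omega_T(k)$ solve Eq.~\eqref{hrec} on
all of $\mathbb Z$, with all the $\xi$ of mean $p$ and $\omega_0(k)=k_+$. The shape
theorem for the parallel TASEP with step initial condition \cite{JPS,Joh} states, in
this notation, that for $0<v<1$
\begin{equation}\label{shape}
\lim_{T\to\infty}\frac{\EE\,\omega_T(\lfloor vT\rfloor)}T
=\max_{0\le r\le1}[J(r)+rv]=:\psi_0(v).
\end{equation}
Explicitly, $\psi_0(v)=\frac12(1+v-\sqrt{q(1-v^2/p)})$ for $v\le p$, and $\psi_0(v)=v$
otherwise.

Let $V_*\in(0,\alpha]$ be the essential infimum of $\liminf L_t/t$, and fix
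$0<x<V_*$. Put $v=\max(x,-J'(\rho))$ and $\theta=1-x/v$. Fix a large $T$, let
$k=\lfloor vT\rfloor$, and consider the times and sites
\[
u_i=\lfloor\theta t\rfloor+iT,\qquad j_i=ik,\qquad 0\le i\le(1-\theta)t/T .
\]
They satisfy $j_i\le x(u_i+1)$. Hence, except for a number of indices that stays
bounded as $t\to\infty$, we have $j_i>T$ and $j_i+2T\le L_s$ for $u_i\le s\le u_{i+1}$.
For such $i$, Eq.~\eqref{hrec} holds in the whole domain of dependence of
$h_{u_{i+1}}(j_{i+1})$ back to time $u_i$. Since
$h_{u_i}(j)\le h_{u_i}(j_i)+(j-j_i)_+$, it follows that
\[
h_{u_{i+1}}(j_{i+1})\le h_{u_i}(j_i)+\omega^{(i)} .
\]
Here $\omega^{(i)}$ is a copy of $\omega_T(k)$ built from the $\xi_s$ with
$u_i\le s<u_{i+1}$. These copies are independent and bounded by $2T$. Each exceptional
index contributes at most $2T$, and the last $j_i$ is within $t/T+O(T)$ of $xt$.

Sum over $i$, and use Eq.~\eqref{step1}, Hoeffding's inequality and the
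Borel--Cantelli lemma. Letting $t\to\infty$ and then $T\to\infty$ gives
\begin{equation}\label{step3}
\limsup h_t(\lfloor xt\rfloor)/t\le\theta\alpha_c+(1-\theta)\psi_0(v)\le\psi(x).
\end{equation}
To see the last inequality, suppose first that $v=x$. Then $\theta=0$, and by concavity
the maximum in Eq.~\eqref{shape} is attained at some $r\ge\rho$. Otherwise the maximum
is attained at $r=\rho$, and the middle expression equals $\alpha_c+\rho x$.

\emph{Step 4: the velocity.} For large $t$, the $A_t-h_t(\lfloor xt\rfloor)$ particles
beyond site $xt$ occupy distinct sites in $(xt,L_t]$. So Eq.~\eqref{step3} gives
$V_*\ge x+\alpha-\psi(x)$. Letting $x\uparrow V_*$ we find $\psi(V_*)\ge\alpha$, which
means $V_*\ge V$. Thus $L_t/t\to V$, and Eqs.~\eqref{step2} and \eqref{step3} give the
profile. Convergence in the mean follows from $N_t\le L_t\le t$.

Finally, in terms of $w=p-\beta'\in[p-\bb,p]$,
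\[
\frac{\alpha-J(r)}r=p(2\alpha-1)+\frac{\alpha pq}w+(1-\alpha)w .
\]
The unconstrained minimizer is $w=\sqrt{\alpha pq/(1-\alpha)}$. It lies in $[p-\bb,p]$
exactly when $\alpha_1\le\alpha\le p$. This gives the three cases of Eq.~\eqref{V} and
completes the proof of Theorem~\ref{thm1}.

\section{Asymptotic behavior on the critical line}\label{critical}

From now on $\alpha=\alpha_c$. For a large real number $n$, which will be $\sqrt t$,
put
\begin{equation}
X_s=\frac{L_s}n,\qquad \nu=c_*n^\delta,\qquad
\bP=\frac1\nu\sum_\tau\pi(\tau)\PP_\tau,\qquad \mu(x)=x^{\delta-1}.
\end{equation}
The path measure $\bP$ is stationary but not normalized, and $\bE$ denotes integration
with respect to it. By Lemma~\ref{static}(i), $X_0$ has the limiting density $\mu$ on
$(0,\infty)$. For a function $f$ on $[0,\infty)$ and a function $F$ of the
configuration we write $(f,F)_n=\bE[f(X_0)F(\eta_0)]$.

We will show that increasing functions $F$ evolve, in a weak sense, under the generator
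\begin{equation}
\cA f=\frac\kappa\mu(\mu f')'=\kappa\Big(f''+\frac{\delta-1}xf'\Big)
\end{equation}
of a Bessel process of dimension $\delta$.

\subsection{Time reversal}

The length increases by one exactly when a particle arrives. Let $a'_s$ be the
indicator that it decreases in step $s\to s+1$, so that $L_{s+1}-L_s=a_s-a'_s$. The next
lemma is an analogue of Burke's theorem \cite{Burke}, with the decreases of the length
in the role of the departures.

\begin{lemma}\label{burke}
Under $\bP$, for $s<m$, the conditional probability of $a'_s=1$ given
$\eta_{s+1},\dots,\eta_m$ is $\alpha$.
\end{lemma}

\begin{pf}
Let $\alpha$ be arbitrary for the moment, and write $\pi(\tau)=z^Lw$. Sort the
predecessors of $\tau$ according to their lengths $L+1$, $L$ and $L-1$. The balance
equation takes the form
\[
z^Lw=(1-\alpha)z^{L+1}w_++(1-\alpha)z^Lw_0+\alpha z^{L-1}w_- ,
\]
where $w,w_+,w_0,w_-$ do not depend on $\alpha$. Dividing by $(1-\alpha)z^L$ gives
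$(1+pz)w=zw_++w_0+pw_-$ for all $z>0$. Hence $w_+=pw$, and the first term on the right
of the balance equation equals $\alpha\pi(\tau)$. The Markov property completes the
proof.
\end{pf}

For a given $m$, set $B=n^{-1}\sum_{s<m}(a_s-\alpha)$ and
$B'=n^{-1}\sum_{s<m}(a'_s-\alpha)$. Then
\begin{equation}\label{BB}
X_m-X_0=B-B' .
\end{equation}
The law of $B$ given $\eta_0$ and the law of $B'$ given $\eta_m$ are the same centered
and rescaled binomial law.

Say that a path \emph{crosses} $[a,b]$ if $\min(X_0,X_m)\le a$ and
$\max(X_0,X_m)\ge b$. The following bound uses a forward--backward martingale
decomposition in the manner of Lyons and Zheng \cite{LZ}.

\begin{lemma}\label{cross}
For $m\ge1$ and $b>a\ge1/n$,
\begin{equation}
\bP(\text{the path crosses }[a,b])\le C\mu(a)\,(m/n^2)^4\,(b-a)^{-7}.
\end{equation}
\end{lemma}

\begin{pf}
Let $i=\lfloor an\rfloor$, $j=\lceil bn\rceil$, $\phi(L)=\min(\max(L,i),j)$ and
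$I_s=\one\{i\le L_s<j\}$. Then
\[
\phi(L_m)-\phi(L_0)=\sum_{s<m}(a_s-\alpha)I_s-\sum_{s<m}(a'_s-\alpha)I_{s+1}
+\alpha(I_0-I_m).
\]
Given $\eta_0$, the first sum is a martingale. Given $\eta_m$, the second is a
martingale in reversed time, by Lemma~\ref{burke}. Burkholder's inequality, Jensen's
inequality and stationarity yield
\[
\bE|\phi(L_m)-\phi(L_0)|^8\le Cm^4\,\bE[I_0]\le Cm^4\mu(a)(j-i)/n .
\]
On a crossing, $|\phi(L_m)-\phi(L_0)|=j-i\ge(b-a)n$. Now apply Markov's inequality.
\end{pf}

\subsection{The effective diffusion}

In this subsection $1\le m\le\ve n^2$. The notation $O(\ve^k)$ stands for a quantity
bounded by $C\ve^k$ for all small $\ve$ and all $n\ge n_0(\ve)$, uniformly in $m$. For
a level $a\ge0$ let $\Delta=\one\{X_m>a\}-\one\{X_0>a\}$. Since $\{L\le an\}$ is a
finite set, stationarity gives
\begin{equation}\label{noflux}
\bE[\Delta]=0 .
\end{equation}

\begin{lemma}\label{flux}
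Fix $0<x_0<x_1$. Uniformly in $a\in[x_0,x_1]$,
\begin{equation}\label{moments}
\bE[(X_0-a)^2|\Delta|]=O(\ve^{3/2}),\qquad
\bE[(X_0-a)\Delta]=-\kappa\mu(a)\frac m{n^2}+O(\ve^{6/5}).
\end{equation}
\end{lemma}

\begin{pf}
We have $\bP(|X_0-a|\le\sqrt\ve)=O(\sqrt\ve)$. Lemma~\ref{cross}, applied to $[a,a+r]$
and to $[a-r/2,a]$ (the latter only for $r<a$), gives
$\bP(\Delta\ne0,\,|X_0-a|>r)\le C\ve^4r^{-7}$. Integrating this tail over
$r\ge\sqrt\ve$ proves the first estimate.

By Eq.~\eqref{BB}, Lemma~\ref{burke} and stationarity,
\[
\bE[X_0-a+B;\,X_m\le a]=\bE[X_m-a;\,X_m\le a]=\bE[X_0-a+B;\,X_0\le a].
\]
Hence we have the exact relation
\begin{equation}\label{einstein}
\bE[(X_0-a)\Delta]=-\bE[B\Delta].
\end{equation}
It remains to compute $\bE[B\Delta]$. Let $K=[x_0/2,2x_1]$.

\emph{Starting points outside $K$.} For $j\ge0$ let $R_j$ be the event that
$\Delta\ne0$, $X_0\notin K$ and $\max(X_0,X_m)\in(a+j,a+j+1]$. On $R_j$ the path crosses
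$[x_0/2,x_0]$ or $[x_1,2x_1]$, and for $j\ge1$ it crosses $[a,a+j]$. So
$\bP(R_j)\le C\ve^4(1+j)^{-7}$. We also have $\bE[B^2;R_j]\le C(1+j)^2$: condition on
$\eta_0$ if the maximum is $X_0$, and otherwise use Eq.~\eqref{BB} and condition on
$\eta_m$. The Cauchy--Schwarz inequality and summation over $j$ give
$\bE[|B\Delta|;X_0\notin K]=O(\ve^2)$.

\emph{Comparison for starting points in $K$.} Call a path \emph{regular} if $\eta_s$ is
flat for all $s\le m$ with $L_s\ge\sqrt n$. By Lemma~\ref{static}(ii) and stationarity,
the irregular paths have measure smaller than any power of $1/n$. Since $|B|\le n$, they
can be neglected.

Take open chains $g^1,g^2$ of lengths $\ell_1=\lfloor x_0n/4\rfloor$ and
$\ell_2=\lceil4x_1n\rceil$, with martingales $M^1,M^2$. Let $\Omega$ be the event that
Eq.~\eqref{gM} holds for both chains and that
\[
|A_s-\alpha s|,\ |M^1_s|,\ |M^2_s|\ \le\ \ve^{2/5}n\qquad\text{for all } s\le m .
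\]
This event does not depend on $\eta_0$. By the maximal form of Azuma's inequality its
complement has probability $O(\ve^4)$. The complement therefore contributes $O(\ve^2)$
to $\bE[B\Delta;X_0\in K]$.

Consider a regular path with $X_0\in K$, on the event $\Omega$. By flatness,
$h_0\le g^1_0+Cn^{2/3}$ and $\bar h_0\ge g^2_0-Cn^{2/3}$ on the respective intervals.
By Eqs.~\eqref{sub} and \eqref{super}, these bounds persist up to and including the
first time at which $L_s\in\{\ell_1,\ell_2\}$. Up to that time, regularity also gives
$\rho(L_s-L_0)=A_s-h_s(0)+O(n^{2/3})$. Since $0\le(J_{\ell_i}-\alpha)s\le C\ve n$ for
$s\le m$, we obtain
\[
A_s-\alpha s-M^1_s-C\ve n\ \le\ \rho(L_s-L_0)\ \le\ A_s-\alpha s-M^2_s+C\ve n .
\]
Both bounds are $O(\ve^{2/5})n$. So for small $\ve$ the length does not reach $\ell_1$
or $\ell_2$ by time $m$, and
\begin{equation}\label{sandwich}
G_1\le X_m-X_0\le G_2,\qquad G_i=\frac{B-M^i_m/n}{\rho}+(-1)^iC_1\ve ,
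\end{equation}
for a large constant $C_1$. On all of $\Omega$ we have $G_1\le G_2$, because
Eq.~\eqref{sub} for the longer chain gives $g^2_m(0)\le g^1_m(0)+Cn^{2/3}$.

The martingales are centered and independent of the arrivals, and $B$ and $M^i_m/n$
have bounded fourth moments. Removing the restriction to $\Omega$ by the Cauchy--Schwarz
inequality, we find
\begin{equation}\label{Gmom}
\EE[G_2-G_1;\Omega]=O(\ve),\qquad
\EE[BG_2;\Omega]=\frac{\EE[B^2]}{\rho}+O(\ve^2)=\kappa\frac m{n^2}+O(\ve^2).
\end{equation}

\emph{Summation over the starting point.} Let
$\Delta_i=\one\{X_0+G_i>a\}-\one\{X_0>a\}$. By Eq.~\eqref{sandwich},
$\Delta_1\le\Delta\le\Delta_2$. The variables $B$ and $G_i$ do not depend on $\eta_0$,
and on $\Omega$ they are $O(\ve^{2/5})$. In particular $\Delta_i$ vanishes there unless
$X_0\in K$. Summing $\Delta_i$ over $\eta_0$ with the weights $\pi/\nu$ gives
\[
\int_{a-G_i}^a\mu(x)\,dx+O(1/n)=\mu(a)G_i+O(\ve^{4/5}).
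\]
By the left-hand expression and Eq.~\eqref{Gmom},
$\bE[|B|(\Delta_2-\Delta_1);\Omega]=O(\ve^{7/5})$. By the right-hand expression and
Eq.~\eqref{Gmom}, $\bE[B\Delta_2;\Omega]=\kappa\mu(a)m/n^2+O(\ve^{6/5})$. Together with
Eq.~\eqref{einstein}, this proves the second estimate.
\end{pf}

On flat configurations the partial order is almost the order of the lengths. This
allows us to pass from level sets to all increasing functions.

\begin{lemma}\label{gen}
Let $f$ be smooth and zero for large $x$, with $f'$ supported in
$[2x_0,x_1-1]\subset(0,\infty)$. Uniformly over increasing functions $F$ of the
configuration with $0\le F\le1$,
\begin{equation}\label{weak}
\bE\big[f(X_0)(F(\eta_m)-F(\eta_0))\big]=\frac m{n^2}(\cA f,F)_n+O(\ve^{6/5}).
\end{equation}
The constant depends on $f$ only through $x_0$, $x_1$ and bounds on $f,f',f''$.
\end{lemma}

\begin{pf}
First let $F=\one\{L>an\}$. Then $(\cA f,F)_n\to-\kappa\mu(a)f'(a)$, uniformly in $a$.
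By Eq.~\eqref{noflux}, the left side of Eq.~\eqref{weak} is
$\bE[(f(X_0)-f(a))\Delta]$. For $a\in[x_0,x_1]$ the claim follows from Taylor's formula
and Lemma~\ref{flux}. For other $a$ we have $f'(a)=0$, and the integrand vanishes unless
the path crosses $[x_0,2x_0]$ or $[x_1-1,x_1]$. Such paths have measure $O(\ve^4)$.

A general $F$ equals $\int_0^1\one\{F>u\}du$, so it suffices to treat the indicator of
an increasing set $U$. Let $k$ be the smallest length of a flat element of $U$, with
$k=\infty$ if there is none. A flat configuration of length $k'$ dominates every flat
configuration of length $k$ as soon as $\rho(k'-k)\ge k^{2/3}+k'^{2/3}$. Hence $\one_U$
and $\one\{L>k\}$ differ only on configurations that are not flat or satisfy
$k\le L\le k+C(1+k^{2/3})$.

Put $\Sigma=\{L\le x_1n\}$ if $\delta>0$, and $\Sigma=\{L\ge x_0n\}$ if $\delta<0$. By
Lemma~\ref{static}, the configurations in $\Sigma$ on which the two indicators differ
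have $\pi$-measure $o(\nu)$, uniformly in $U$. If $\delta<0$, we replace $f$ by
$f-f(0)$. This changes neither side of Eq.~\eqref{weak}, because $\pi$ is then finite
and invariant. In both cases $f(X_0)\ne0$ now implies $\eta_0\in\Sigma$, and
Lemma~\ref{cross} gives $\bP(f(X_0)\ne0,\ \eta_m\notin\Sigma)=O(\ve^4)$. By
stationarity, replacing $\one_U$ by $\one\{L>k\}$ thus changes both sides of
Eq.~\eqref{weak} by $O(\ve^4)$.
\end{pf}

\subsection{Scaling laws}

We need one more estimate, which is proved in App.~\ref{appB}.

\begin{lemma}\label{empty}
Let $T_\emptyset$ be the first time at which the queue is empty. For every $\tau$ of
length $L$ and every $n\ge1$,
\begin{equation}
\PP_\tau(T_\emptyset>n^2)\le C(L+n^{4/9})/n .
\end{equation}
\end{lemma}

Let $n=\sqrt t$ and fix $y>0$. The functions $F_s(\tau)=\PP_\tau(L_s>yn)$ are
increasing, and we want to find $F_t(\emptyset)$. We test them against
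\begin{equation}
f_r(x)=r^{-\delta/2}e^{-x^2/(4\kappa r)}\quad(\delta>0),\qquad
f_r(x)=Q_{5/4}\Big(\frac{x^2}{4\kappa r}\Big)\quad(\delta<0).
\end{equation}
Differentiation shows that $\partial_rf_r=\cA f_r$ in both cases. We claim that for
every $r_0>0$
\begin{equation}\label{dual}
\lim_{t\to\infty}(f_{r_0},F_t)_n=\int_y^\infty f_{1+r_0}(x)\mu(x)\,dx .
\end{equation}

Let $\|\phi\|=\int_0^\infty|\phi|\mu\,dx$ if $\delta>0$, and $\|\phi\|=\sup|\phi|$ if
$\delta<0$. For continuous $\phi$ with Gaussian decay,
\begin{equation}\label{norm}
\limsup_{n\to\infty}\ \sup_s|(\phi,F_s)_n|\le C\|\phi\| .
\end{equation}
For $\delta>0$ this holds because $F_s\le1$. For $\delta<0$ it holds because, by
stationarity, $(1,F_s)_n=\bP(X_0>y)$ is bounded.

To apply Lemma~\ref{gen} we cut off the derivative of $f_r$. For small $\theta$, choose
a smooth $\chi$ with values in $[0,1]$ that equals 1 on $[2\theta,1/\theta]$, vanishes
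outside $[\theta,2/\theta]$ and satisfies $|\chi'(x)|\le C/x$. Put
$\tilde f_r(x)=-\int_x^\infty\chi f_r'$. Integration by parts gives
\[
(\partial_r-\cA)\tilde f_r(x)=\int_x^\infty\chi'\cA f_r\ -\ \kappa\chi'(x)f_r'(x).
\]
Both $f_r'$ and $\cA f_r$ have Gaussian decay. Near $x=0$ they are $O(x)$ and $O(1)$
if $\delta>0$, and $O(x^{3/2})$ and $O(x^{5/2})$ if $\delta<0$. Hence
$\|(\partial_r-\cA)\tilde f_r\|$ and $\|\tilde f_r-f_r\|$ tend to zero as $\theta\to0$,
uniformly in $r\in[r_0,1+r_0]$.

For a large integer $k$, put $t_i=\lfloor it/k\rfloor$ and $r_i=r_0+i/k$. The Markov
property and Lemma~\ref{gen}, with $\ve=2/k$ and $m=t_{i+1}-t_i$, give for large $t$
\[
(\tilde f_{r_i},F_{t-t_i})_n=
(\tilde f_{r_i}+k^{-1}\cA\tilde f_{r_i},\,F_{t-t_{i+1}})_n+O(k^{-6/5}).
\]
The test function on the right differs in norm from $\tilde f_{r_{i+1}}$ by at most
$k^{-1}\|(\partial_r-\cA)\tilde f_{r_i}\|+O(k^{-2})$. The constants here may depend on
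$\theta$ and $r_0$, but not on $i$ or $k$. Sum over $0\le i<k$ and use
Eq.~\eqref{norm}. Then let $t\to\infty$, $k\to\infty$ and $\theta\to0$, in this order.
Since $F_0=\one\{L>yn\}$, we obtain Eq.~\eqref{dual}.

Next we pass to the empty initial state. By monotonicity, the coupled processes started
from $\tau$ and from $\emptyset$ agree once the former has been empty.
Lemma~\ref{empty} therefore gives
$0\le F_t(\tau)-F_t(\emptyset)\le C(L/n+n^{-5/9})$, and so
\begin{equation}\label{toempty}
\big|(f_{r_0},F_t)_n-F_t(\emptyset)(f_{r_0},1)_n\big|
\le C(xf_{r_0},1)_n+Cn^{-5/9}(f_{r_0},1)_n .
\end{equation}
By Lemma~\ref{static}(i),
\[
(f_{r_0},1)_n\to\int_0^\infty f_1\mu\,dx\quad(\delta>0),\qquad
(f_{r_0},1)_n\sim\frac{Z(z_c)}{\nu}=\frac{n^{1/2}}{\hat c}\quad(\delta<0).
\]
So the last term of Eq.~\eqref{toempty} tends to zero, because $5/9>1/2$. The other
term on the right tends to $C\int_0^\infty xf_{r_0}\mu\,dx$, which is $O(r_0^{1/4})$ as
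$r_0\to0$. Letting $r_0\to0$ in Eqs.~\eqref{dual} and \eqref{toempty}, we conclude that
\begin{equation}\label{limits}
F_t(\emptyset)\to\frac{\int_y^\infty f_1\mu\,dx}{\int_0^\infty f_1\mu\,dx}
=Q_{\delta/2}\Big(\frac{y^2}{4\kappa}\Big)\quad(\delta>0),\qquad
n^{1/2}F_t(\emptyset)\to\hat c\int_y^\infty f_1\mu\,dx\quad(\delta<0).
\end{equation}
These are the three scaling laws of Theorem~\ref{thm2}.

\subsection{Mean length and particle number}

We have $\langle L_t\rangle=n\int_0^\infty\PP_\emptyset(L_t>yn)\,dy$. For $y\ge2$,
monotonicity and Lemma~\ref{cross} give
\[
\pi(L\le n)\,\PP_\emptyset(L_t>yn)\le\nu\,\bP(X_0\le1,\ X_t>y)\le C\nu y^{-7}.
\]
Here $\pi(L\le n)\ge c\nu$ if $\delta>0$, and $\pi(L\le n)\ge1$ if $\delta<0$. For
$\delta<0$, monotonicity also gives
$\PP_\emptyset(L_t>yn)\le\pi(L>yn)/Z(z_c)\le C(yn)^{-1/2}$ for all $y>0$. So the limits
\eqref{limits} can be integrated over $y$ by dominated convergence. The integrals are
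\[
\int_0^\infty Q_{\delta/2}\Big(\frac{y^2}{4\kappa}\Big)dy
=2\sqrt\kappa\,\frac{\Gamma(\frac{\delta+1}2)}{\Gamma(\frac\delta2)},\qquad
\int_0^\infty Q_{5/4}\Big(\frac{x^2}{4\kappa}\Big)\frac{dx}{\sqrt x}
=\frac{4\sqrt\pi\,(4\kappa)^{1/4}}{\Gamma(1/4)} .
\]
Inserting $\kappa=\beta(1-\alpha)$ for $\beta<\beta_c$ and $\kappa=p/2$ otherwise gives
the stated amplitudes.

Finally, $|H(j)-\rho(L-j)_+|$ is at most $L^{2/3}$ on flat configurations and at most
$L$ on all others. Invariance and $\pi(\emptyset)=1$ imply
$\PP_\emptyset(\eta_t=\tau)\le\pi(\tau)$. By Lemma~\ref{static}(ii) and Jensen's
inequality, the error in Eq.~\eqref{profile} is thus at most
$\langle L_t\rangle^{2/3}+C$. This completes the proof of Theorem~\ref{thm2}.

\section{Conclusion}\label{conclusion}

We have determined the leading long-time behavior of $\langle L_t\rangle$ and
$\langle N_t\rangle$ for the initially empty parallel-update EQP with $0<p<1$,
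$0<\alpha<1$ and $0<\beta\le1$. In the divergent phase the truncated rarefaction wave
of \cite{AS12} is the true macroscopic profile.

On the critical line the one-time distribution of the length is governed by a Bessel
generator. Its dimension is $1$ on the curved part, $1/2$ at the multicritical point
and $-1/2$ on the straight part. This explains the exponent $1/4$. On the straight part
a typical queue stays short, but with probability of order $t^{-1/4}$ it has a length
of order $t^{1/2}$, and these rare queues dominate the mean.

We have not proved convergence of the whole path of the length, and we have not studied
the fluctuations in the divergent phase. Our argument on the critical line relies on
the stationary measure \eqref{pi}. It does not cover the backward-sequential update, for
which simulations indicate exponents that depend on $p$ \cite{AS13}.

\appendix

\section{Proof of Lemma~\ref{static}}\label{appA}

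\emph{Part (i).} The function $Y$ in Eq.~\eqref{Z} satisfies $Y=z+qzY/(1-Y)$, so its
Taylor coefficients are nonnegative. Its branch point nearest to the origin is
$z_0=(1+\sqrt q)^{-2}$. There it has an expansion in powers of $\sqrt{1-z/z_0}$ that
begins
\[
pY(z)=\beta_c\big(1-q^{1/4}\sqrt{1-z/z_0}+O(1-z/z_0)\big).
\]
Since $Y(1-Y)=z(1-pY)$, the equation $pY=\beta$ has at most one solution.

For $\beta<\beta_c$ this solution is $z_c<z_0$, and it is a simple pole of $Z$. For
$\beta\ge\beta_c$ we have $z_c=z_0$ and $|pY|\le\beta_c$ on $|z|\le z_0$, so $z_0$ is
the only singularity of $Z$ in this disc. For $\beta=\beta_c$ it is an inverse square
root. For $\beta>\beta_c$,
\[
\frac{Z(z)}{Z(z_c)}=1-\frac{\beta_cq^{1/4}}{\beta-\beta_c}\sqrt{1-z/z_c}+O(1-z/z_c).
\]
Singularity analysis \cite{FS} of these algebraic functions gives (i).

\emph{Part (iii).} The vector $\langle W'|=\langle W|(D+p)$ satisfies
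$\langle W'|E=q\langle W'|$. It is thus the left boundary vector of Sec.~4 of
\cite{ERS} for entry probability $p$, and the stationary weights of the open chain are
$\langle W'|\Pi(\tau)|V\rangle$. Equation~(4.21) of \cite{ERS} gives
$c_{\ell+1}=\langle W'|(D+E+p)^\ell|V\rangle$. Equations~(4.22) and (4.29) there then
state that the total weight is $c_{\ell+1}+pc_\ell$ and that
\[
J_\ell=\frac{pc_\ell}{c_{\ell+1}+pc_\ell}.
\]
By (i), $c_\ell/c_{\ell+1}=z_c+O(1/\ell)$, and hence $J_\ell=\alpha_c+O(1/\ell)$. Since
longer open chains satisfy Eq.~\eqref{sub}, $J_\ell$ is nonincreasing in $\ell$.
Therefore $J_\ell\ge\alpha_c$.

\emph{Part (ii).} Write $D=q+\sqrt q\,d$ and $E=q+\sqrt q\,e$. Then
\[
de=1,\qquad\langle W'|e=0,\qquad d|V\rangle=b|V\rangle,\qquad
b=\frac{p-\beta}{\beta\sqrt q}>-1 .
\]
The weights of both models are matrix elements between $\langle W'|$ and $|V\rangle$ of
products of $D$, $D+p$, $E$ and $E+p$. These products are polynomials in $d,e$ with
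nonnegative coefficients. A monomial reduces to some $e^id^j$, whose matrix element is
$0$ for $i>0$ and $(p/\beta)b^j$ for $i=0$. Up to the factor $p/\beta$, we thus get an
upper bound by replacing $d$ with the number $\bar b=\max(1,b)$ and $e$ with $1/\bar b$.

This replaces $D$ by $\bar D=p(1-\bb)/\bb$ and $E$ by $\bar E=pq/(p-\bb)$. Consider the
stationary Markov chain on $\{0,1\}$ with transition probabilities $P_{10}=\bb/p$ and
$P_{01}=(p-\bb)/(p(1-\bb))$. Its density is $\rho$, all four transition probabilities
are positive, and
\[
z_c\bar D=P_{11},\qquad z_c\bar E=P_{00},\qquad
z_c^2(\bar E+p)(\bar D+p)=P_{01}P_{10}.
\]
In any word the numbers of pairs $01$ and $10$ differ by at most one. So in either
model, $z_c^\ell$ times the matrix element of a word of length $\ell$ is at most $C$
times the probability of that word under the Markov chain. By the Hoeffding inequality
for finite Markov chains and a union bound, the words that are not flat have total
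probability at most $C\ell^2e^{-c\ell^{1/3}}$. This proves the bound for $\pi$. For the
open chain we still divide by $z_c^\ell(c_{\ell+1}+pc_\ell)\ge c\ell^{-3/2}$, which
only changes the constants.

\section{Proof of Lemma~\ref{empty}}\label{appB}

For $L_0\le\ell$, let $\sigma_\ell$ be the minimum of $\ell^2$ and the first time at
which $L_t=\ell$. We first show that
\begin{equation}\label{ruin}
\PP_\tau(T_\emptyset>\sigma_\ell)\le C(L_0+\ell^{2/3})/\ell .
\end{equation}
Take the open chain of length $\ell$. Initially
$\bar h_0(j)\ge j-L_0+N_0\ge g_0(j)-L_0+N_0$. If $T_\emptyset>\sigma_\ell$, the bound
$\bar h_t\ge g_t-L_0+N_0$ holds for all $t\le\sigma_\ell$, by Eq.~\eqref{super}. At
$j=L_t$ it reads $g_t(L_t)\le L_0+A_t$. If also Eq.~\eqref{gM} holds, then
$J_\ell\ge\alpha$ gives
\[
0<\rho L_t\le S_t:=L_0+C\ell^{2/3}+A_t-\alpha t-M_t\qquad(t\le\sigma_\ell).
\]
We may assume $S_0<\rho\ell$, since otherwise Eq.~\eqref{ruin} is trivial. Let $\zeta$
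be the minimum of $\ell^2$ and the exit time of $S$ from $(0,\rho\ell)$. On the event
just considered, either $S_\zeta\ge\rho\ell$ or $\zeta=\ell^2$.

The process $S$ is a martingale with increments bounded by 2. Their conditional
variance is at least $\alpha(1-\alpha)$, because the arrivals are independent of $M$.
Since $0\le S_\zeta+2\le\rho\ell+4$, optional stopping gives
\[
\PP(S_\zeta\ge\rho\ell)\le\frac{S_0+2}{\rho\ell},\qquad
\alpha(1-\alpha)\EE[\zeta]\le\EE[(S_\zeta+2)^2]\le(\rho\ell+4)(S_0+2).
\]
Markov's inequality for $\zeta$ and Lemma~\ref{mart} now prove Eq.~\eqref{ruin}.

For large $n$, take $\ell=\lfloor n/2\rfloor$ and $\ell'=\lceil\ell^{2/3}\rceil$. If
$L_0>\ell$ the lemma is trivial, and if $\ell'\le L_0\le\ell$ it follows from
Eq.~\eqref{ruin}. If $L_0<\ell'$, apply Eq.~\eqref{ruin} with $\ell'$. At time
$\sigma_{\ell'}$ the length is at most $\ell'$, and by the strong Markov property we can
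apply Eq.~\eqref{ruin} again with $\ell$. The two stages last at most
$\ell'^2+\ell^2\le n^2$ steps, so
\[
\PP_\tau(T_\emptyset>n^2)\le
C\,\frac{L_0+\ell'^{2/3}}{\ell'}\cdot\frac{\ell'+\ell^{2/3}}{\ell}
\le C\,\frac{L_0+n^{4/9}}n .
\]

\end{document}
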